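# Noise-Budget Matching for Agnostic Budgeted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When reward feedback is limited by a budget, an agent must decide which rounds deserve a query. We study this decision without any model of the rewards, in contextual problems where the rewards of each round sum to at most one, such as classification with bandit feedback. We propose the Noise-Budget Matching (NBM) principle, which isolates a set of rounds about as large as the loss $L$ of the best policy and concentrates the budget there. With two actions, $N$ policies, $T$ rounds, budget $B$, and adversarial contexts and rewards, its regret is
$$O\Big(L\sqrt{\ln N/B}+\sqrt{L\ln N}+T\ln N/B\Big),\qquad B\le T.$$
The first two terms are optimal up to constants, and the third up to a logarithm. The result extends to many actions, unknown $L$ and adversarial budgets. For stochastic contexts, we show that $O(d\beta^2/\epsilon^2)+\tilde O(s)$ queries give excess error $\epsilon$, where $\beta$ is the best error in the class, $d$ its VC dimension and $s$ its star number. For $\epsilon\le 1/s$, this determines the query complexity of agnostic active learning for every class, up to logarithmic factors.

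## 1 Introduction

The theory of sequential decision making usually assumes that every action is followed by its reward. In practice, a reward often has to be requested from a user or an annotator. Efroni et al. (2021) modeled this by a time-varying budget $B(t)$ on the number of reward queries. Their Confidence-Budget Matching (CBM) principle has regret of order $\sum_t 1/\sqrt{B(t)}$, even when contexts and budgets are adversarial.

CBM relies on confidence intervals, and therefore on a correct stochastic model of the rewards. Its authors asked what can be guaranteed when the rewards are adversarial too, and which structural properties reduce the need for feedback.

Without a model, the classical solution is to query at random. This gives regret of order $\sqrt{TL\ln N/B}+T\ln N/B$ (Cesa-Bianchi et al., 2005). Doing better for every policy class has been difficult even with i.i.d. data. There, the lower bound of Kääriäinen (2006) and Beygelzimer et al. (2009) was first reached by Hanneke (2025), up to an additive term $\tilde O(d\min\{s,1/\epsilon\})$. This leads to the question we study:

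> *How many queries does an agent need when the rewards follow no model, and on which rounds should it spend them?*

We answer it with a single principle. The agent keeps a rough reference policy and *flags* the rounds on which that policy is unreliable. Only about $L$ rounds are flagged, and on the other rounds the reference policy is essentially as good as every policy in the class. Accurate learning is then needed only on the flagged rounds.

We first prove lower bounds. We then apply the principle to stochastic contexts, where it replaces the product $ds$ in the best known bound by $s$ (Theorem 1). Finally, we apply it to adversarial contexts, rewards and budgets, where it replaces $\sqrt{TL}$ by $L$ in the leading term (Theorems 2 and 3). To our knowledge, this is the first such improvement over random querying that holds for all policy classes and all sequences.

## 2 Preliminaries

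**Sequential Budgeted Learning.** There are $A\ge2$ actions, a known horizon $T\ge2$, and a class $\Pi$ of policies that map contexts to actions. At round $t$, an adversary who knows the entire past chooses a context $u_t$, a reward vector $r_t$ and a budget $B(t)$. Budgets are non-decreasing and $B(1)\ge1$.

The agent sees $u_t$ and $B(t)$, plays $a_t$, and observes $r_t(a_t)$ only if it makes a query. The number $n^q_t$ of queries up to round $t$ must never exceed $B(t)$.

**Rewards.** We assume that
$$r_t(a)\ge0\quad\text{and}\quad\sum_a r_t(a)\le1. \tag{1}$$
This covers multiclass classification, and recommendation to a user who wants at most one item. In the *binary case*, the actions are $\{0,1\}$ and $r_t$ is the indicator of a label.

Some assumption of this kind is needed. For two arms with independent Bernoulli losses of mean about $L/T$, the usual two-point argument gives regret of order $\min\{L,\sqrt{TL/B}\}$ under any query rule.

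**Regret.** Let $\ell_t(a)=1-r_t(a)$ and $L_t(\pi)=\sum_{k\le t}\ell_k(\pi(u_k))$. For a fixed $\pi\in\Pi$, define
$$\mathrm{Reg}(T,\pi)=\mathbb E\sum_{t\le T}\big(r_t(\pi(u_t))-r_t(a_t)\big).$$
If the sequence is fixed in advance, $\pi$ may be the best policy in hindsight.

**Complexity Measures.** For finite classes, $N=|\Pi|\ge2$. In the binary case we use the VC dimension and two further quantities.

- The *Littlestone dimension* is the largest depth of a complete binary tree of contexts in which every path is labeled consistently by some policy.
- The *star number* $s$ (Hanneke and Yang, 2015) is the largest $k$ for which there are contexts $u_1,\dots,u_k$ and policies $\pi_0,\dots,\pi_k$ such that $\pi_i(u_j)\ne\pi_0(u_j)$ exactly when $i=j$. It is at least the VC dimension.

**General Notations.** We write $[n]=\{1,\dots,n\}$. The expectation $\mathbb E_t$ conditions on the past and on $(u_t,r_t,B(t))$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

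## 3 Lower Bounds for Agnostic Budgeted Problems

The bounds in this section concern the binary case and hold even if the budget is met only in expectation. They use standard techniques and are proved in Appendix A. The first gives the cost of noise.

**Proposition 1.** *Let $\Pi$ have Littlestone dimension at least $d\ge1$, and let $d\le L\le T$. For every agent with $\mathbb E[n^q_T]\le B$, there are a fixed sequence and a policy $\pi$ with $L_T(\pi)\le L$ and*
$$\mathrm{Reg}(T,\pi)\ge\frac L{24}\min\Big\{1,\sqrt{d/\min\{B,L\}}\Big\}.$$

Call an agent *passive* if its query times are drawn independently of the contexts and rewards. Random querying is passive. So is the greedy reduction of Efroni et al. (2021) under an oblivious budget.

**Proposition 2.** *In the setting of Proposition 1, suppose that the Littlestone dimension is at least $d+1$ and the agent is passive. Then the lower bound can be replaced by $\frac1{34}\min\{L,\sqrt{dTL/B}\}$.*

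A term of order $T/B$ remains even without noise.

**Proposition 3.** *Let $k\ge1$ be an integer, $g\ge2$ an even integer, and $T\ge gk$. There is a class of $g^k$ policies such that every agent with $\mathbb E[n^q_T]\le gk/16$ has regret at least $T/(32g)$ on some sequence that a policy labels perfectly.*

Take $k=\lfloor\ln N/\ln(32B)\rfloor$ and $g=2\lceil8B/k\rceil$. This gives $\Omega\big(T\ln N/(B\ln B)\big)$ whenever $\log_2N\le B\le\min\{N/32,T/18\}$.

## 4 Stochastic Contexts: The Optimal Budget for Every Class

We begin with the binary case and i.i.d. context-label pairs. Let $\beta$ be the infimum of the error probability over $\Pi$. We use the usual model of active learning, in which the agent logs a pool of contexts and may then query any of their labels.

**Theorem 1 (Stochastic Contexts).** *Let $\Pi$ have VC dimension $d\ge1$ and star number $s<\infty$, and let $\epsilon,\delta\in(0,1/2)$. Algorithm 1 uses a pool of $\tilde O(ds/\epsilon^2)$ contexts and does not need to know $\beta$. With probability at least $1-\delta$, it returns a predictor with error at most $\beta+\epsilon$, using at most*
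$$O\Big(\frac{\beta^2}{\epsilon^2}\big(d+\ln\tfrac1\delta\big)\Big)+s\cdot\mathrm{polylog}\Big(\frac s{\epsilon\delta}\Big)$$
*queries.*

Both terms are necessary for every class with at least three policies, when $\beta\le1/4$ and $\epsilon,\delta$ are below an absolute constant. The lower bound $\Omega(d\beta^2/\epsilon^2)$ is due to Kääriäinen (2006) and Beygelzimer et al. (2009). The lower bound $\Omega(\min\{s,1/\epsilon\})$ is due to Hanneke and Yang (2015). Hence, for $\epsilon\le1/s$, the minimax budget of every such class is
$$\tilde\Theta\big(d\beta^2/\epsilon^2+s\big).$$

Identify the pool with $[m]$, where $m\ge2$ is a power of two, and let $\Lambda=1+\log_2m$. For a reference policy $\pi_0$, define:

- $\mathrm{Dis}(\pi)=\{i\in[m]:\pi(u_i)\ne\pi_0(u_i)\}$;
- $\mathrm{err}(S)$, the number of mistakes of $\pi_0$ on $S\subseteq[m]$;
- $\mathcal S(\pi_0,W)$, the family of all unions of sets $\mathrm{Dis}(\pi)\cap W$, for $W\subseteq[m]$.

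The main tool is a form of the sparsification theorem of Brakensiek and Guruswami (2025).

**Lemma 1.** *Fix the pool, its labels, $\pi_0$, $W$ and $\alpha,\delta\in(0,1)$. There is a random choice of queries that yields an additive set function $\widehat{\mathrm{err}}$ with the following property. With probability at least $1-2\delta$, it uses at most $s\alpha^{-2}\,\mathrm{polylog}(m/\delta)$ queries and*
$$|\widehat{\mathrm{err}}(S)-\mathrm{err}(S)|\le\alpha|S|\quad\text{for all }S\in\mathcal S(\pi_0,W).$$

**Algorithm 1: NBM for a pool**

Set $\alpha=1/(24\Lambda+4)$. Each estimate below is a fresh application of Lemma 1.

1. *Reference.* Start from any $\pi_0\in\Pi$. Repeat $\Lambda$ times: estimate on $\mathcal S(\pi_0,[m])$, and replace $\pi_0$ by a minimizer of $(1+2\alpha)|\mathrm{Dis}(\pi)|-2\,\widehat{\mathrm{err}}(\mathrm{Dis}(\pi))$.
2. *Flag.* Set $W_0=[m]$ and $c_j=\frac14+6\alpha j$. For $j=0,\dots,\Lambda$, let $E_j$ maximize $\widehat{\mathrm{err}}(S)-c_j|S|$ over $\mathcal S(\pi_0,W_j)$, and set $W_{j+1}=W_j\setminus E_j$. Let $E=\bigcup_jE_j$.
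3. *Learn.* Query $\lceil C(d+\ln\frac1\delta)(|E|/(\epsilon m))^2\rceil$ independent uniform points of $E$, for a large constant $C$. Let $\pi_1\in\Pi$ minimize the error on them.
4. Write $E$ as a union of at most $s$ sets $\mathrm{Dis}(\pi^{(k)})$. Predict with $\pi_1$ where some $\pi^{(k)}$ disagrees with $\pi_0$, and with $\pi_0$ elsewhere.

*Proof sketch.* Let $L^*$ be the least number of mistakes of a policy on the pool. Step 1 finds a reference with at most $3L^*$ mistakes. The reference errs on a constant fraction of each $E_j$, so $|E|=O(L^*)$.

The family is closed under unions, so the optimality of $E_j$ forces $|E_{j+1}|\le|E_j|/2$. The last set is therefore empty. This certifies that no policy beats $\pi_0$ outside $E$. Inside $E$, accuracy of order $\epsilon/\beta$ suffices, which costs $d\beta^2/\epsilon^2$ queries. The full proof is in Appendix B. ∎

**Remark 1.** With $S$ possible contexts, Algorithm 1 can run in the online protocol. To label a pool point, wait until its context recurs and query then. The expected wait is at most $S$ rounds per pool point, independently of $T$.

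## 5 The Noise-Budget Matching Principle

With adversarial data, there is no pool to examine and no fixed noisy region. The agent must flag each round on arrival, while the adversary can move the noise in response.

Algorithm 2 makes this decision through a betting game. Each policy bets that the reference fails on unflagged rounds where the two disagree. One extra player, with weight $w_0$, bets that the reference succeeds on flagged rounds. The flagging probability balances the stakes, so the total weight never changes and no player can gain much.

**Algorithm 2: Noise-Budget Matching**

*Require:* a probe rate $\eta\le1/(2A)$ and a query rate $\rho\le1/2$.

*Initialize:* $v(\pi)=w(\pi)=z(\pi)=1$ for all $\pi$, and $w_0=N$.

At round $t$, let $p_t$ and $x_t$ be the laws of $\pi(u_t)$ when $\pi$ is drawn proportionally to $v$ and to $z$, respectively.

1. *Reference.* Let $b_t\in\arg\max_ap_t(a)$.
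2. *Flag.* Let $W_t=\sum_{\pi:\pi(u_t)\ne b_t}w(\pi)$. Flag the round with probability $f_t=W_t/(W_t+w_0)$.
3. Call the round *open* if it is flagged or if $p_t(b_t)\le1/2$. Let $\mathcal P_t$ be the set of all actions in an open round, and $\{b_t\}$ otherwise.
4. *Act.* Do exactly one of the following.
   - For each $a\in\mathcal P_t$, with probability $\eta$, *probe* $a$: play it and query.
   - If the round is flagged, with probability $\rho$, play $a\sim x_t$ and query.
   - With the remaining probability, do not query. Play $a\sim x_t$ if the round is flagged, and $b_t$ otherwise.
5. *Update.*
   - After a probe of $a$, multiply $v(\pi)$ by $1-\ell_t(a)/2$ whenever $\pi(u_t)=a$.
   - After a probe of $b_t$, let $g_t=\ell_t(b_t)-\frac13$. Multiply $w_0$ by $1-f_tg_t$. Multiply $w(\pi)$ by $1+(1-f_t)g_t$ whenever $\pi(u_t)\ne b_t$.
   - After any query of $a$ in a flagged round, multiply $z(\pi)$ by $\exp\big(\eta r_t(a)/(\eta+\rho x_t(a))\big)$ whenever $\pi(u_t)=a$.

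Each round takes $O(N+A)$ time.

### 5.1 Fixed Budgets

**Theorem 2 (Adversarial Contexts and Rewards).** *There is an absolute constant $C$ such that the following holds. Let $\Gamma=\ln(AN)$, let the budget be $B\ge CA\Gamma$, and let $L$ be given. Tune Algorithm 2 as in Appendix C.2, and stop querying when the budget is spent. Then every $\pi\in\Pi$ with $L_T(\pi)\le L$ almost surely satisfies*
$$\mathrm{Reg}(T,\pi)=O\Big(L\sqrt{\frac\Gamma B}+\sqrt{A\Gamma L}+\frac{(T+AL)\Gamma}B+A\Gamma\Big).$$

For $A=2$, the bound is trivial when $B<CA\Gamma$, so it holds for all budgets. Proposition 1, with $d=\lfloor\log_2N\rfloor$, matches the first two terms whenever $B,L\ge d$. Proposition 3 matches the third up to a factor $\ln B$ in its stated range. For general $A$, the first term depends only logarithmically on $A$, although the feedback is bandit.

*Proof sketch.* Write $y_t=\ell_t(b_t)$.

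**Budget analysis.** The weights $v$ ensure that the reference has total loss $O(L+\Gamma/\eta)$. Since $w_0$ can at most double, $y_t$ is at least about $1/5$ on an average flagged round. So only $K=O(L+\Gamma/\eta)$ rounds are open, and the number of queries is about $\eta T+(\eta A+\rho)K$.

**Regret analysis.** By (1), a policy that disagrees with $b_t$ gains at most $2y_t-1$ over it. Since $w(\pi)\le2N$, these gains sum to $O(\Gamma/\eta)$ on unflagged rounds. On flagged rounds, exponential weights has regret $\Gamma/\eta+\eta K/\rho$. Probing costs a further $\eta AK$. The rate $\rho$ can be as large as $B/K$, whereas random querying allows only $B/T$. The full proof is in Appendix C. ∎

**Remark 2 (Infinite Classes).** The algorithm uses policies only through their current recommendations. In the binary case with contexts fixed in advance, Fact 3 therefore extends Theorem 2 to every class of Littlestone dimension $d$, with $\Gamma=O(d\ln T)$. By Proposition 1, the first two terms are then optimal for every class, up to a factor $\sqrt{\ln T}$.

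### 5.2 Adversarial Budgets

Restarting the algorithm removes the need to know $L$ or the future budget.

**Theorem 3 (Fully Adversarial Setting).** *Let $\Gamma=\ln(ANT)$. The restarted algorithm of Appendix C.3 never violates the budget. For all adaptively chosen contexts, rewards and budgets, and every $\pi\in\Pi$,*
$$\mathrm{Reg}(T,\pi)=\tilde O\bigg(\mathbb E\sum_{t=1}^T\Big[\ell_t(\pi(u_t))\sqrt{\frac\Gamma{B(t)}}+\frac{A\Gamma}{B(t)}\Big]+\sqrt{A\Gamma\,\mathbb E L_T(\pi)}+A\Gamma\bigg),$$
*where $\tilde O$ hides only powers of $\ln T$.*

The bounds for CBM charge $1/\sqrt{B(t)}$ in every round. Here, that charge applies only when the comparator itself errs, and the other rounds cost $1/B(t)$.

**Example 1 (Budget Profiles).** Take $A=2$ and suppress logarithms, including $\ln N$.

- **Fixed budget.** If $L=T^{2/3}$, then $B=T^{2/3}$ queries give regret $T^{1/3}$, the optimal rate under full feedback. A passive agent has regret $T^{1/2}$ with this budget, and needs $B$ of order $T$ to reach $T^{1/3}$.
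- **Polynomial budget.** If $B(t)=t^c$ with $c\in(0,1]$ and the comparator errs at rate $\beta$, the regret is $\beta T^{1-c/2}+T^{1-c}+\sqrt{\beta T}$.

## 6 Related Work

**Label-Efficient Prediction (Cesa-Bianchi et al., 2005).** This work gives the worst-case rate $T\sqrt{\ln N/B}$ and the passive bound quoted in Section 1. Castro et al. (2023) query according to the disagreement among experts. They keep the worst-case regret of full feedback, and prove label savings under a stochastic gap condition. Theorem 2 needs no such condition.

**Selective Sampling (Dekel et al., 2012; Sekhari et al., 2023).** Like CBM, these methods allow adversarial contexts but assume a well-specified stochastic model of the labels.

**Agnostic Active Learning (Hanneke, 2025).** This is the closest work. For i.i.d. data, it proves the bound $O\big(\beta^2\epsilon^{-2}(d+\ln\frac1\delta)\big)+\tilde O(d\min\{s,1/\epsilon\})$ and leaves the optimal additive term open. The idea of isolating a hard region of mass $O(\beta)$ and querying it more heavily comes from there. Theorem 1 removes the factor $d$ from $ds$. Theorems 2 and 3 show that the leading term needs no distributional assumption.

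**Sparsification (Brakensiek and Guruswami, 2025).** They sparsify any binary code to size nearly linear in its non-redundancy, which is the star number around a fixed center. Their proof builds on the entropy method of Gilmer (2022). Lemmas 1–3 are versions of their results. We give proofs because we need a sampling rule that works for unseen labels. Step 1 of Algorithm 1 follows the iteration of Ailon et al. (2014).

**Abstention and Subgroup Regret.** Fast rates are available to a learner that may abstain (Neu and Zhivotovskiy, 2020; Puchkin and Zhivotovskiy, 2021). Our agent must act on flagged rounds, so it needs a guarantee on the unflagged rounds alone. The betting game that provides it adapts the sleeping-experts technique of Blum and Mansour (2007). The weights $z$ are those of EXP4 (Auer et al., 2002). Erez et al. (2024) also exploit the sparsity of multiclass rewards.

## 7 Summary and Discussion

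We showed that the leading cost of a query budget is governed by the loss of the best policy, for both stochastic and adversarial data. Several questions remain open.

**Lower-order terms.** We did not prove that the dependence on $A$ in Theorem 2 is optimal. We also do not know the best class-dependent replacement for $T\Gamma/B$, or the exact additive term in Theorem 1 when $\epsilon>1/s$.

**Computation.** Algorithm 2 enumerates the policies, and Algorithm 1 optimizes over unions of disagreement sets. Oracle-efficient learning with i.i.d. contexts and adversarial losses is possible without a budget (Banihashem and Hajiaghayi, 2026). It would be useful to combine such methods with NBM.

**Reinforcement learning.** Condition (1) lets a good reward for one action rule out all the others. Extending NBM to Markov decision processes would require an analogous condition on trajectories.

## Appendix A: Lower Bounds

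**Proof of Proposition 1.** Let $b=\lfloor L/d\rfloor\ge L/(2d)$, $B'=\min\{B,L\}$ and $\Delta=\frac16\min\{1,\sqrt{d/B'}\}$. Draw a uniform path $\xi\in\{0,1\}^d$ in a shattered tree, and let $\pi_\xi$ realize it.

Play $d$ blocks of $b$ rounds. Block $j$ repeats the $j$-th context on the path, with independent labels that equal $\xi_j$ with probability $\frac12+\Delta$. Label all later rounds by $\pi_\xi$. Then $L_T(\pi_\xi)\le L$.

Let $n_j$ be the number of queries in block $j$, so that $\sum_j\mathbb En_j\le B'$. Consider the agent's view up to the end of block $j$. Let $\tau_j$ be the total variation distance between its laws given $\xi_j=0$ and given $\xi_j=1$.

Only the queries in block $j$ distinguish these laws, and each contributes at most $16\Delta^2$ to the KL divergence. The chain rule and Pinsker's inequality, applied in both directions, give $\tau_j^2\le8\Delta^2\mathbb En_j$. Hence
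$$\frac1d\sum_j\tau_j\le\Delta\sqrt{8B'/d}\le\frac12.$$

In block $j$, each action differs from $\xi_j$ with probability at least $(1-\tau_j)/2$, and such an action costs $2\Delta$ in expectation. Later rounds have non-negative regret. The expected regret is therefore at least $\Delta db/2\ge\Delta L/4$, and some fixed sequence attains this value. ∎

**Proof of Proposition 2.** Use the same construction in the subtree reached by giving the root label $0$. Place each of the $db$ noisy rounds uniformly in its own window of $\lfloor T/L\rfloor$ rounds. Fill all other rounds with the root context and label $0$.

A passive agent queries at most $2BL/T$ noisy rounds in expectation. Repeat the previous proof with $B'=2BL/T$. ∎

**Proof of Proposition 3.** The contexts are $(i,j)\in[k]\times[g]$. For $J\in[g]^k$, let $\pi_J(i,j)=1\{j=J_i\}$. Draw $J$ uniformly and label every round by $\pi_J$. Present the contexts in lexicographic order, each in a block of $b=\lfloor T/(gk)\rfloor$ rounds, and fill the remaining rounds arbitrarily.

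Fix $i$, the values $J_1,\dots,J_{i-1}$, and the agent's randomness. Consider its run on the first $g/2$ blocks of group $i$ when all their labels are $0$. This is the true run when $J_i>g/2$, which has probability $1/2$. At least one of three cases holds.

- At least $g/4$ of these blocks contain a query. The expected number of queries in the group is then at least $g/8$.
- In some unqueried block, the agent plays $1$ in more than half of the rounds. The expected number of mistakes is then at least $b/4$.
- At least $g/4$ blocks are unqueried, and the agent plays $0$ in at least half of the rounds of each. If $J_i$ is one of them, the run is unchanged through that block. The expected number of mistakes is then at least $b/8$.

Summing over groups gives $\mathbb E[\text{mistakes}]/b+\mathbb E[n_T^q]/g\ge k/8$. The expected number of mistakes is thus at least $bk/16\ge T/(32g)$. ∎

## Appendix B: Stochastic Contexts

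Let $\mathcal S=\mathcal S(\pi_0,W)$. Suppose that it shatters a set. Each singleton of that set is then the trace of a union, and hence of a single $\mathrm{Dis}(\pi)$. These policies form a star. So $\mathcal S$ has VC dimension at most $s$, and Fact 2(a) gives
$$\ln|\mathcal S|\le D:=s\ln(m+1).$$

### B.1 Sparsification

Entropy $H$ and mutual information $I$ are measured in nats.

**Lemma 2.** *Let $X$ be a random member of a union-closed family of at most $e^D$ subsets of $[m]$. If $p>0$ and $\Pr(i\in X)\le p$ for all $i$, then $H(X)\le4\Lambda pD+2$.*

*Proof.* Let $h=\lceil1/(2p)\rceil$. Let $Y$ be the union of $X=X_1$ and independent copies $X_2,\dots,X_h$. By independence and symmetry,
$$D\ge H(Y)\ge I(Y;X_1,\dots,X_h)\ge h\,I(Y;X).$$
Let $Y_1,\dots,Y_{2\Lambda}$ be conditionally independent copies of $Y$ given $X$. Then
$$I(X;Y_1,\dots,Y_{2\Lambda})\le2\Lambda\,I(X;Y)\le4\Lambda pD.$$

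A point outside $X$ lies in each $Y_j$ with probability at most $(h-1)p\le\frac12$. So $X=\bigcap_jY_j$ except with probability $m4^{-\Lambda}\le1/m$. Since $X$ takes at most $2^m$ values, Fano's inequality gives $H(X\mid Y_1,\dots,Y_{2\Lambda})\le2\ln2$. Adding the last two bounds proves the lemma. ∎

**Lemma 3.** *For $1\le\mu\le k\le m$, there is a set $Q\subseteq[m]$ with $|Q|\le120\Lambda^2D\mu$ such that*
$$\mathcal T(Q)=\{S\setminus Q:S\in\mathcal S,\ |S|\le k\}$$
*has at most $e^{16k/\mu}$ members.*

*Proof.* Start from $Q=\emptyset$. While $\psi=\ln|\mathcal T(Q)|$ exceeds $16k/\mu$, perform the following stage, holding $\psi$ at its value at the start of the stage.

Let $\theta=\min\{1,\psi/(4k)\}$ and $p=\psi/(32\Lambda D)$, and define
$$\Phi(Q)=\ln\sum_{S\in\mathcal T(Q)}e^{\theta|S|}\in[0,5\psi/4].$$
Draw $X$ from $\mathcal T(Q)$ with probability proportional to $e^{\theta|X|}$. If some $i$ has $\Pr(i\in X)>p$, add it to $Q$ and repeat.

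Each addition multiplies $e^\Phi$ by at most $1-p(1-e^{-\theta})$, so it lowers $\Phi$ by at least $p\theta/2$. The stage therefore adds at most $80\Lambda D/\theta\le80\Lambda D(1+4k/\psi)$ points.

When no such $i$ remains, apply Lemma 2 to the union-closed family $\{S\setminus Q:S\in\mathcal S\}$. Since $\psi\ge16$,
$$\ln|\mathcal T(Q)|\le\Phi(Q)=H(X)+\theta\,\mathbb E|X|\le\frac\psi8+2+\frac\psi4\le\frac\psi2.$$

So each stage at least halves $\psi$. There are at most $\Lambda$ stages, and their values of $4k/\psi$ sum to at most $\mu/2$. Hence $|Q|\le80\Lambda D(\Lambda+\mu/2)\le120\Lambda^2D\mu$. ∎

**Proof of Lemma 1.** For powers of two $1\le\mu\le k\le m$, let $Q_{k,\mu}$ be given by Lemma 3. Set $Q_{k,1/2}=\emptyset$.

*Layers.* Let $U_k$ be the union of the members of $\mathcal S$ of size at most $k$. A minimal cover of $U_k$ by $h$ such members has $2^h$ distinct subunions. Hence $h\le2D$ and $|U_k|\le2Dk$.

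Partition $U_k$ into layers $P_{k,\mu}$, for $\mu\in\{\frac12,1,2,4,\dots,k\}$, by assigning $i$ to the largest $\mu$ with $i\notin Q_{k,\mu}$. For $\mu<k$ we have $P_{k,\mu}\subseteq Q_{k,2\mu}$. So every layer satisfies $|P_{k,\mu}|\le240\Lambda^2D\mu$.

*Queries.* Let $\alpha'=\alpha/(2\Lambda)$ and $M=3\alpha'^{-2}\big(16+\ln(2\Lambda^2/\delta)\big)$. Query each $i\in U_m$ independently with probability
$$q_i=\min\big\{1,\ \max\{M/\mu: i\in P_{k,\mu}\text{ for some }k\}\big\}.$$
Let $\widehat{\mathrm{err}}(S)$ be the sum of $1/q_i$ over the queried mistakes of $\pi_0$ in $S$. We have $\sum_iq_i=O(\Lambda^4DM)$, so Fact 1 gives the query bound with probability $1-\delta$.

*Accuracy.* Layers with $\mu=\frac12$ are queried in full. Fix $k$ and $\mu\ge1$. Since $P_{k,\mu}$ avoids $Q_{k,\mu}$, the members of $\mathcal S$ of size at most $k$ have at most $e^{16k/\mu}$ traces on it.

For one trace, the estimation error is a sum of independent centered terms. Each term is bounded by $\mu/M$, and the total variance is at most $k\mu/M$. By Bernstein's inequality, the error exceeds $\alpha'k$ in absolute value with probability at most $2\exp\big(-\alpha'^2Mk/(3\mu)\big)$.

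A union bound over the traces and the at most $\Lambda^2$ pairs $(k,\mu)$ gives failure probability at most $\delta$. Otherwise, every $S\in\mathcal S$ with $k/2<|S|\le k$ has error at most $\Lambda\alpha'k\le\alpha|S|$. ∎

### B.2 Proof of Theorem 1

Condition on the pool and its labels. Let $L(\pi)$ count mistakes on the pool, and let $\pi^*$ attain the minimum $L^*$. Run each of the $2\Lambda+1$ applications of Lemma 1 with confidence parameter $\delta/(12\Lambda+6)$. All of them succeed with probability at least $1-\delta/3$, and we assume that they do.

**The reference.** For every $\pi$,
$$L(\pi)-L(\pi_0)=|\mathrm{Dis}(\pi)|-2\,\mathrm{err}(\mathrm{Dis}(\pi)).$$
The objective in Step 1 exceeds this quantity by an amount between $0$ and $4\alpha|\mathrm{Dis}(\pi)|$. Also, $|\mathrm{Dis}(\pi^*)|\le L^*+L(\pi_0)$ and $4\alpha\le\frac12$. The new reference $\pi_0'$ therefore satisfies
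$$L(\pi_0')-3L^*\le\tfrac12\big(L(\pi_0)-3L^*\big).$$
Since $m2^{-\Lambda}<1$ and losses are integers, the final reference has $L(\pi_0)\le3L^*$.

**The flagged set.** Comparing $E_j$ with the empty set gives
$$\mathrm{err}(E_j)\ge(c_j-\alpha)|E_j|\ge|E_j|/5. \tag{2}$$
The sets $E_j$ are disjoint, so $|E|\le15L^*$.

Let $S\in\mathcal S(\pi_0,W_{j+1})$. Then $S$ is disjoint from $E_j$, and $S\cup E_j\in\mathcal S(\pi_0,W_j)$. By additivity and the optimality of $E_j$, the estimate of iteration $j$ satisfies $\widehat{\mathrm{err}}(S)\le c_j|S|$. Its accuracy on $S\cup E_j$ and on $E_j$ now gives
$$\mathrm{err}(S)\le(c_j+\alpha)|S|+2\alpha|E_j|. \tag{3}$$

Take $S=E_{j+1}$ and apply (2) at index $j+1$. This yields $4\alpha|E_{j+1}|\le2\alpha|E_j|$, so $E_\Lambda=\emptyset$. Since $c_\Lambda+\alpha=\frac12$, inequality (3) at $j=\Lambda$ shows that
$$\mathrm{err}(\mathrm{Dis}(\pi^*)\setminus E)\le\tfrac12|\mathrm{Dis}(\pi^*)\setminus E|.$$
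Thus $\pi_0$ makes no more mistakes than $\pi^*$ outside $E$.

**The learner.** Apply Fact 2(b) to the uniform distribution on $E$, if $E$ is nonempty. With probability $1-\delta/3$, the policy $\pi_1$ makes at most $\epsilon m/2$ more mistakes than $\pi^*$ on $E$.

**Generalization.** By induction on $j$, the set $E$ belongs to $\mathcal S(\pi_0,[m])$. In a minimal representation of $E$ as a union of sets $\mathrm{Dis}(\pi)$, each set has a point that the others miss. These points form a star, so at most $s$ sets are needed and Step 4 is well defined. The output makes at most $L^*+\epsilon m/2$ mistakes on the pool.

The output is a fixed Boolean function of $s+2$ policies. Such predictors include $\Pi$, and they realize at most $(m+1)^{d(s+2)}$ labelings of $m$ points. By Fact 2(c), some $m=\tilde O(ds/\epsilon^2)$ makes all their pool errors $\epsilon/4$-accurate with probability $1-\delta/3$.

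Then $L^*/m\le\beta+\epsilon/4$, and the output has error at most $\beta+\epsilon$. Step 3 uses $O\big((1+\beta^2/\epsilon^2)(d+\ln\frac1\delta)\big)$ queries. Steps 1 and 2 use $s\,\mathrm{polylog}(m/\delta)$ queries. Since $d\le s$, the theorem follows. ∎

## Appendix C: Noise-Budget Matching for Adversarial Problems

### C.1 Analysis of Algorithm 2

Let $\sigma_t$ indicate a flagged round and $\chi_t$ a probe of $b_t$. Then $\mathbb E_t\sigma_t=f_t$ and $\mathbb E_t\chi_t=\eta$. Let $K_t$ count the open rounds up to round $t$. Fix $\pi$, and write $y_t=\ell_t(b_t)$ and $\delta_t=1\{\pi(u_t)\ne b_t\}$.

**Lemma 4 (The Betting Game).** *On every run, and over every initial segment of rounds,*
$$\sum_t\chi_t(1-f_t)\delta_t(2y_t-1)\le3\ln(2N),\qquad\sum_t\chi_tf_t\le3+5\sum_t\chi_ty_t.$$

*Proof.* An update changes $w_0+\sum_{\pi'}w(\pi')$ by $g_t\big(W_t(1-f_t)-w_0f_t\big)=0$. All weights stay positive, so each is at most $2N$.

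For $x,y\in[0,1]$, concavity of the logarithm, first in $x$ and then in $y$, gives
$$\ln\big(1+x(y-\tfrac13)\big)\ge x\big(y\ln\tfrac53+(1-y)\ln\tfrac23\big)\ge x(2y-1)\ln\tfrac32,$$
$$\ln\big(1-x(y-\tfrac13)\big)\ge x\big(\ln\tfrac43-y\ln4\big).$$

Sum the first inequality over the probes of $b_t$ with $x=(1-f_t)\delta_t$, and use $\ln w(\pi)\le\ln(2N)$. Sum the second with $x=f_t$, and use $\ln(w_0/N)\le\ln2$. ∎

We tune the algorithm by a query allowance $n$ and a regret target $R$. For $\Gamma\ge\ln(AN)>1$ and $R\ge2A\Gamma$, let NBM$(n,R)$ denote Algorithm 2 with
$$\eta=\Gamma/R,\qquad\rho=\min\{1/2,\sqrt{n\Gamma}/R\}.$$
Define $\kappa=\sqrt{\Gamma/n}+A\Gamma/n$ and $\kappa_+=\kappa+2A\Gamma/R$. Then
$$\eta/\rho+\eta A\le\kappa_+,\qquad\eta A+\rho\le\kappa n/R. \tag{4}$$

**Lemma 5 (Regret).** *Let $\tau\le T$ be a random time such that $\{t\le\tau\}$ is determined before the agent randomizes in round $t$. Then NBM$(n,R)$ satisfies*
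$$\mathrm{Reg}(\tau,\pi)\le4R+\kappa_+\mathbb EK_\tau.$$

*Proof.* All sums over rounds run over $t\le\tau$.

*Unflagged rounds.* By (1), $r_t(\pi(u_t))-r_t(b_t)\le\delta_t(2y_t-1)$. Lemma 4 gives
$$\mathbb E\sum(1-\sigma_t)\big(r_t(\pi(u_t))-r_t(b_t)\big)\le\frac1\eta\,\mathbb E\sum\chi_t(1-f_t)\delta_t(2y_t-1)\le3R.$$

*Flagged rounds.* In a flagged round, action $a$ is queried with probability $\eta+\rho x_t(a)$. Define
$$\hat r_t(a)=\frac{\sigma_t\,1\{a\text{ is queried}\}\,r_t(a)}{\eta+\rho x_t(a)},$$
so that $0\le\eta\hat r_t(a)\le1$. Compare $z(\pi)$ with $\sum_{\pi'}z(\pi')$, using $e^x\le1+x+x^2$ on $[0,1]$. This gives
$$\sum\big(\hat r_t(\pi(u_t))-\langle x_t,\hat r_t\rangle\big)\le\frac{\ln N}\eta+\eta\sum\langle x_t,\hat r_t^2\rangle.$$
Given that the round is flagged, $\hat r_t$ has mean $r_t$, and $\langle x_t,\hat r_t^2\rangle$ has mean at most $\sum_ar_t(a)^2/\rho\le1/\rho$. Hence
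$$\mathbb E\sum\sigma_t\big(r_t(\pi(u_t))-\langle x_t,r_t\rangle\big)\le R+\frac\eta\rho\,\mathbb EK_\tau.$$

*Probes.* The agent follows $b_t$ on unflagged rounds and $x_t$ on flagged rounds, except for probes in open rounds. These cost at most $\eta A\,\mathbb EK_\tau$. Add the three bounds and apply (4). ∎

**Lemma 6 (The Good Event).** *For every $\lambda>0$, with probability at least $1-6e^{-\lambda}$, NBM$(n,R)$ satisfies, for all $t$,*
$$K_t\le700\Big(L_t(\pi)+R+\frac{R\lambda}\Gamma\Big),\qquad n^q_t\le\frac{2n}R\Big(\frac{\Gamma t}n+\kappa K_t\Big)+\lambda.$$

*Proof.* Sums run over rounds $k\le t$. We apply Fact 1 six times. Let $\Xi=\eta L_t(\pi)+\Gamma+\lambda$.

*The reference.* Set $c_k=1$ if $p_k(b_k)\le\frac12$, and $c_k=y_k$ otherwise. If action $a$ is probed in round $k$, let
$$X_k=p_k(a)\ell_k(a),\qquad Y_k=1\{\pi(u_k)=a\}\,\ell_k(a).$$
If there is no probe, let both be $0$.

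The total of the weights $v$ is at most $Ne^{-\sum X_k/2}$, while $v(\pi)\ge2^{-\sum Y_k}$. Therefore $\sum X_k\le2\Gamma+2\sum Y_k$.

Clearly $\mathbb E_kY_k\le\eta\,\ell_k(\pi(u_k))$. We also have $\mathbb E_kX_k\ge\eta c_k/2$. When $p_k(b_k)>\frac12$, the probe of $b_k$ alone gives this. Otherwise, each action is probed with probability $\eta$, and (1) gives $\langle p_k,\ell_k\rangle\ge\frac12$.

Fact 1, applied to $X_k$ and to $Y_k$, now yields
$$\eta\sum c_k\le16\eta L_t(\pi)+8\Gamma+12\lambda\le16\,\Xi.$$

*Open rounds.* Apply Fact 1 to $\chi_kf_k$ and to $\chi_ky_k$. With Lemma 4 and $y_k\le c_k$, this gives
$$\eta\sum f_k\le6+20\eta\sum c_k+12\lambda\le332\,\Xi.$$
A fifth application gives $\sum\sigma_k\le2\sum f_k+\lambda$. Since $K_t\le\sum\sigma_k+\sum c_k$, we obtain $\eta K_t\le700\,\Xi$. This is the first claim.

*Queries.* Given the past and $\sigma_k$, round $k$ is queried with probability at most $\eta+(\eta A+\rho)1\{k\text{ is open}\}$. A sixth application, together with (4), gives the second claim. ∎

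### C.2 Proof of Theorem 2

Run NBM$(B,R)$ with $\Gamma=\ln(AN)$ and
$$R=C\Big(L\sqrt{\Gamma/B}+\sqrt{A\Gamma L}+(T+AL)\Gamma/B+A\Gamma\Big).$$
Since $B\ge CA\Gamma$,
$$\kappa_+L\le3R/C,\qquad\Gamma T/B\le R/C,\qquad\kappa_+\le4/\sqrt C.$$
Let $\tau$ be the round of the $\lfloor B\rfloor$-th query, or $T$ if there is none. After round $\tau$, the agent acts arbitrarily and does not query.

Integrating the tail bound of Lemma 6 over $\lambda$ gives $\mathbb EK_\tau\le700(L+4R)$. By Lemma 5, the regret up to round $\tau$ is $O(R)$.

Next, take $\lambda=\ln B$. With probability at least $1-6/B$,
$$\frac{n^q_\tau}B\le\frac2C+1400\Big(\frac3C+\frac4{\sqrt C}+\frac{\ln B}{\sqrt B}+\frac{A\ln B}B\Big)+\frac{\ln B}B.$$
Since $\ln A\le\Gamma$ and $B/A\ge C$, we have $A\ln B/B\le(1+\ln C)/C$. The right-hand side is therefore below $\frac12$ for a large absolute constant $C$, which forces $\tau=T$.

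The rounds after $\tau$ thus contribute at most $6T/B=O(R)$ to the regret. ∎

### C.3 Proof of Theorem 3

**Restarts.** Let $\Gamma=\ln(ANT)$, $J=1+\lceil\log_2T\rceil$ and $\bar B(t)=\min\{B(t),T\}$. Let $C$ be a large absolute constant. Phase $i$ consists of the rounds with $2^i\le\bar B(t)<2^{i+1}$, so there are at most $J$ phases.

In phase $i$, set $n=2^i/(2J)$. If $n<CA\Gamma$, make no queries. Otherwise, run epochs $j=0,\dots,J-1$ in order, until the phase ends. Epoch $j$ is a fresh copy of NBM$(n,R)$ with $R=2^jCA\Gamma$.

An epoch is *completed* after the first round in which its own counts satisfy $n^q>n-1$ or $\kappa_+K\ge R$. If the last epoch is completed, make no further queries in the phase.

**The budget is respected.** Each epoch makes at most $n$ queries, so phase $i$ makes at most $2^{i-1}$. At any round $t$ of phase $i$, the total is therefore below $2^i\le B(t)$.

**Regret of an epoch.** We have $\kappa_+\le4/\sqrt C$, so $\kappa_+K\le R+1$ when an epoch ends. By Lemma 5, applied conditionally on its start, its expected regret is at most $6R$. The rounds that follow a completed last epoch cost at most $T\le R$.

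Every epoch except the first in its phase follows a completed epoch with half its target. So the phases with queries have total regret
$$O\Big(JA\Gamma+\mathbb E\sum_{\text{completed epochs}}R\Big). \tag{5}$$

**Completed epochs.** Apply Lemma 6 to each epoch with $\lambda=\ln T\le\Gamma$. Since $R\le2TCA\Gamma$, failures contribute $O(J^2A\Gamma)$ to (5) in expectation.

Consider a completed epoch on its good event. Let $T'$ be its length and $L'$ the loss of $\pi$ in it. Then $K\le700(L'+2R)$. Since $\Gamma+1\le n/2$, either completion rule implies
$$R\le4\Gamma T'/n+4\kappa_+K.$$
Choose $C$ so that $5600\,\kappa_+\le\frac12$. Substituting the bound on $K$ and solving for $R$ gives
$$R=O\big(\Gamma T'/n+\kappa L'+\sqrt{A\Gamma L'}\big). \tag{6}$$

**Combining the bounds.** Throughout a phase, $n\ge\bar B(t)/(4J)$. A round in a phase without queries therefore costs at most $1\le4JCA\Gamma/\bar B(t)$.

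Sum (6) over the at most $J^2$ disjoint epochs, and apply the Cauchy–Schwarz and Jensen inequalities to its last term. This proves the theorem with $\bar B(t)$ in place of $B(t)$.

Finally, $1/\bar B(t)\le1/B(t)+1/T$. The term $1/T$ adds at most $L_T(\pi)\sqrt{\Gamma/T}+A\Gamma\le\sqrt{\Gamma L_T(\pi)}+A\Gamma$, which the bound already contains. ∎

## Appendix D: Useful Existing Results

**Fact 1.** *Let $X_k\in[0,1]$ be adapted to a filtration, with conditional means $\mu_k$. Each of the following holds with probability at least $1-e^{-\lambda}$, simultaneously for all $t$:*
$$\sum_{k\le t}X_k\le2\sum_{k\le t}\mu_k+\lambda,\qquad\sum_{k\le t}\mu_k\le2\sum_{k\le t}X_k+2\lambda.$$

This is Ville's inequality for the supermartingales $\exp\sum_k\big(X_k-(e-1)\mu_k\big)$ and $\exp\sum_k\big((1-e^{-1})\mu_k-X_k\big)$.

**Fact 2 (Devroye et al., 1996; Talagrand, 1994).** *Under the usual measurability conditions, the following hold for binary classes.*

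*(a) A class of VC dimension $d$ realizes at most $(m+1)^d$ labelings of $m$ points.*

*(b) For such a class and $n$ i.i.d. examples, with probability $1-\delta$, all empirical errors are within $O\big(\sqrt{(d+\ln(1/\delta))/n}\big)$ of their means.*

*(c) Suppose a class realizes at most $G$ labelings of any $m$ points. With $m$ i.i.d. examples, some empirical error deviates from its mean by more than $\epsilon$ with probability at most $8Ge^{-m\epsilon^2/32}$.*

**Fact 3 (Ben-David et al., 2009).** *For a binary class of Littlestone dimension $d$, there are at most $(T+1)^d$ experts with the following properties. Their predictions depend only on the contexts seen so far. For every policy and every sequence of $T$ contexts, some expert agrees with that policy on the whole sequence.*
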